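# A Quasi-Analytic Threshold for the Normality of Spatial Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng and Yau proved that linear combinations of a fixed number of Fourier coefficients of a weakly dependent functional of an i.i.d. field are uniformly asymptotically normal when the spectral density is bounded away from zero. We determine how far this lower bound can be relaxed when each combination is divided by its exact standard deviation. Suppose that the sides of the lattice are polynomially comparable, and that the physical dependence coefficients are $O(e^{-ck})$ beyond distance $r_k$, where $r_k/k$ is nondecreasing and doubling. If $\sum 1/r_k=\infty$, uniform normality holds with two moments, provided that the spectral density does not vanish on a cross (in the plane, a horizontal line together with a vertical line). This proviso cannot be removed. If $\sum 1/r_k<\infty$, we construct, in every dimension at least two, a bounded field whose spectral density has a single zero and for which uniform normality fails. In these dimensions the same series decides whether a diverging variance implies the central limit theorem for all sums with bounded weights.

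## 1 Introduction

Spectral densities of spatial data often have zeros. Differencing or high-pass filtering an image creates them, and hyperuniform systems are characterized by a zero at the origin. Frequency domain inference relies on the approximate normality of Fourier coefficients, which is usually proved for a spectral density that is bounded below. Shao and Wu [19] gave such a result for nonlinear time series. Ng and Yau [16, Theorem 4.1] extended it to functionals of an i.i.d. field on $\mathbb Z^2$ with summable physical dependence coefficients. Their proof approximates the field by a finitely dependent one. The error has variance a small multiple of the sample size, so it can exceed the whole variance near a spectral zero.

The same obstacle appears for partial sums. For linear processes, and for rectangular sums of linear fields, a diverging variance is enough for a normal limit [9, 14]; see [20] for hyperuniform moving averages. For nonlinear functionals of i.i.d. variables, the central limit theorem of [6] and the rates of [7, 11] concern variances of the order of the volume. For point processes, cumulant methods reach smaller variances, given a polynomial lower bound [3] or integral identities between correlation functions [12]. Non-Gaussian behavior has been found for perturbed lattices [15] and for Fourier transforms of a zero-entropy random measure [2]. To our knowledge, it was not known which decay of dependence makes a spectral lower bound unnecessary.

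In this paper we show that, among regular rates of decay, the answer is the Denjoy–Carleman condition for quasi-analyticity. For dependence coefficients of order
$$\exp\{-c\|t\|/\log^\beta(e+\|t\|)\},$$
the threshold is $\beta=1$. On $\mathbb Z^2$, with polynomially comparable sides and exact standardization, the results read as follows.

* If $\beta>1$, one spectral zero can destroy uniform normality. This happens for a combination of four coefficients of a bounded field, and for a single coefficient of a field with all moments of order less than four.
* If $\beta\le1$, uniform normality holds with two moments unless the spectral density vanishes on both a horizontal and a vertical line. If the dependence is measured in $\mathbb L^4$, the error is at most a constant times the inverse square root of the shorter side, and this order is attained.

The positive results need faster decay than [16] does. The first statement shows that this is unavoidable.

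The threshold arises because a nonlinear field is an orthogonal sum of countably many linear fields driven by finitely dependent noises. As the frequency approaches a zero, the variance may pass to later and later components, whose noises are further and further from Gaussian. We use the resolution of singularities of Bierstone and Milman [1] to show that quasi-analytic decay forbids this.

Several other ingredients have precedents. Countable sums of linear processes, and coefficient conditions for their normality, are studied in [21]. Lemma 6.2 is a variant of the Stein bounds in [4, 13, 18] and uses the monotonicity argument of [17]. The counterexample combines Ingham's infinite products [10] with a superposition of sparse noises on separated scales, a device familiar from examples such as [8].

Section 2 fixes the setting and Section 3 lists the assumptions. Section 4 contains the normal approximations and Section 5 the counterexamples. The proofs are in Section 6.

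## 2 Setting and Preliminary

We work on $\mathbb Z^\nu$, $\nu\ge1$, with the maximum norm $\|t\|$. Frequencies are taken modulo $2\pi$. Hilbert spaces are complex and separable, with norm $|\cdot|$; the same bars denote the cardinality of a set. We write $\|X\|_p$ for the $\mathbb L^p$ norm of a random variable. Positive constants $c,C$ may change from line to line.

For a summable Hilbert-valued sequence $h=(h_t)$ and a scalar sequence $w$, put
$$\hat h(\lambda)=\sum_t h_te^{\mathrm i\lambda't},\qquad (h\star w)(s)=\sum_t w_{s+t}h_t,\qquad \kappa_h(w)=\frac{\|h\star w\|_{\ell^\infty}}{\|h\star w\|_{\ell^2}}.$$
The map $w\mapsto h\star w$ commutes with the shifts $(\tau_iw)_t=w_{t+e_i}$. For finitely supported $w$, Parseval's identity gives
$$\|h\star w\|_{\ell^2}^2=(2\pi)^{-\nu}\int_{[0,2\pi]^\nu}|\hat w(-\lambda)|^2|\hat h(\lambda)|^2\,d\lambda. \tag{2.1}$$
This is positive when neither $h$ nor $w$ is identically zero.

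Throughout, $V(t)=G(\varepsilon_{t-s}:s\in\mathbb Z^\nu)$ is a real, centered field with finite positive variance. The innovations $\varepsilon_s$ are i.i.d. elements of a Polish space. Let $\varepsilon'$ be an independent copy of $\varepsilon$. For a function $X$ of $\varepsilon$, let $X^{(s)}$ be obtained by replacing $\varepsilon_s$ by $\varepsilon'_s$, and set $\Delta_sX=X-X^{(s)}$. The physical dependence coefficients [6, 22] are
$$\delta_{t,p}=\|\Delta_0V(t)\|_p.$$
All fields below have $\sum_t\delta_{t,2}<\infty$. They therefore have a continuous spectral density
$$f(\lambda)=(2\pi)^{-\nu}\sum_t \mathbb E[V(0)V(t)]e^{-\mathrm i\lambda't}.$$

### 2.1 Weighted Sums and Fourier Coefficients

A *weight* is a real, finitely supported sequence $w\ne0$. Write $S(w)=\sum_tw_tV(t)$ and $\sigma(w)=\|S(w)\|_2$. For a centered variable $X$ with finite positive variance, let
$$\operatorname{Kol}(X)=\sup_z\big|\mathbb P(X\le z\|X\|_2)-\Phi(z)\big|.$$

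Let $T=\prod_{i=1}^\nu\{1,\dots,d_i\}$ and $d_*=\min_id_i$. By $T\to\infty$ we mean $d_*\to\infty$. For $j\in T$, put $\lambda_j=(2\pi j_i/d_i)_{i\le\nu}$ and
$$x(j)+\mathrm iy(j)=|T|^{-1/2}\sum_{t\in T}V(t)e^{-\mathrm i\lambda_j't}.$$
Let $N\subset T$ contain one index from each pair of distinct frequencies $\pm\lambda_j$. Define $D_T(q)$ as the supremum of $\operatorname{Kol}(X)$ over all nontrivial real linear combinations $X$ of at most $q$ of the variables $x(j),y(j)$, $j\in N$.

When $\nu=2$ and $\min f>0$, these variables are asymptotically uncorrelated with variances $2\pi^2f(\lambda_j)$. The conclusion of [16, Theorem 4.1] is then equivalent to $D_T(q)\to0$. If $f$ has zeros, division by $\sqrt{f(\lambda_j)}$ may be undefined, whereas $D_T(q)$ remains meaningful.

### 2.2 Linear Representation of a Nonlinear Field

Choose an orthonormal basis $\psi_0=1,\psi_1,\dots$ of bounded real functions for the law of $\varepsilon_0$. The products $\prod_u\psi_{\alpha(u)}(\varepsilon_u)$, with $\alpha\neq0$ finitely supported, form an orthonormal basis of the centered square-integrable functions of $\varepsilon$. Translations act freely on the indices $\alpha$. From each orbit choose a representative $\alpha_k$ whose support $A_k$ contains $0$, and set
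$$Z_k(s)=\prod_{u\in A_k}\psi_{\alpha_k(u)}(\varepsilon_{s+u}),\qquad a_t=\big(\mathbb E[V(t)Z_k(0)]\big)_{k\ge1}\in\ell^2 .$$
Since $V(t)^{(0)}$ is orthogonal to every $Z_k(0)$, Bessel's inequality gives $|a_t|\le\delta_{t,2}$. Expanding in the basis $\{Z_k(s)\}$ yields
$$S(w)=\sum_{k,s}(a\star w)_k(s)Z_k(s),\qquad \sigma(w)=\|a\star w\|_{\ell^2},\qquad f=(2\pi)^{-\nu}|\hat a|^2. \tag{2.2}$$
In particular, $\sigma(w)>0$ for every weight.

## 3 Assumptions

A *regular rate* is a sequence $r_0=0$, $r_k=kL_k$, with $1\le L_1\le L_2\le\cdots$ and $\sup_kL_{2k}/L_k<\infty$. The letter $r$ always denotes a regular rate. For some constants $C$ and $\beta_0$,
$$r_k\le C(k/n)^{\beta_0}r_n,\qquad k\ge n\ge1. \tag{3.1}$$
A sequence $(h_t)$ is *$r$-decreasing* if, for some $c,C>0$,
$$|h_t|\le Ce^{-ck}\quad\text{whenever }\|t\|\ge r_k,\ k\ge0.$$
By (3.1), such a sequence decays faster than every power of $\|t\|$. Every positive power of $|h_t|$ is again $r$-decreasing.

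**Assumption $\mathcal A$.1.** There are $c,\xi>0$ such that $d_*\ge c|T|^\xi$.

**Assumption $\mathcal A$.2$(r,p)$.** $V(0)\in\mathbb L^p$, and $(\delta_{t,p})$ is $r$-decreasing. Here $2\le p\le\infty$.

**Assumption $\mathcal A$.3.** The zero set of $f$ contains no *cross*, that is, no set of the form $\bigcup_{i=1}^\nu\{\lambda:\lambda_i=\theta_i\}$.

Assumption $\mathcal A$.1 is Assumption $\mathcal P$.1 of [16], and $\mathcal A$.3 replaces their positivity assumption $\mathcal P$.3. For $\nu=1$ a cross is a point, so $\mathcal A$.3 is positivity. For $\nu=2$ it permits isolated zeros, curves of zeros and any family of parallel lines of zeros.

**Remark 3.1.** For $r_k=k\log^\beta(ek)$ with $\beta\ge0$, the decay in $\mathcal A$.2$(r,p)$ is the one displayed in Section 1. In this case $\sum1/r_k=\infty$ exactly when $\beta\le1$.

## 4 Asymptotic Normality without a Spectral Lower Bound

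The first theorem places no condition on the zeros of $f$ or on the support of the weights.

**Theorem 4.1.** *Suppose that $\sum_{k\geq 1}1/r_k=\infty$.*

*(a) Under $\mathcal A$.2$(r,2)$, $\operatorname{Kol}(S(w^{(n)}))\to0$ for every sequence of weights with $\|w^{(n)}\|_{\ell^\infty}/\sigma(w^{(n)})\to0$.*

*(b) Under $\mathcal A$.2$(r,4)$, there is a constant $C$, depending on the field, such that every weight satisfies*
$$\operatorname{Kol}(S(w))\le C\,\|w\|_{\ell^\infty}/\sigma(w).$$

Under (a), sums over arbitrary finite sets are asymptotically normal as soon as their variance diverges, however slowly. This does not settle the question for Fourier coefficients. A combination of neighboring coefficients can act as a taper, and then $\sigma(w)/\|w\|_{\ell^\infty}$ may tend to zero. The next theorem covers these combinations too.

**Theorem 4.2.** *Suppose that $\sum_{k\geq 1}1/r_k=\infty$ and that $\mathcal A$.1 and $\mathcal A$.3 hold. Fix $q\ge1$ and let $T\to\infty$.*

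*(a) Under $\mathcal A$.2$(r,2)$, $D_T(q)\to0$.*

*(b) Under $\mathcal A$.2$(r,4)$, $D_T(q)=O(d_*^{-1/2})$.*

**Example 4.1 (Geometric Moment Contraction).** Suppose that Assumption $\mathcal P$.7 of [16] holds and that $V(0)\in\mathbb L^{p'}$ for some $p'>p$. The coupled variable $\widetilde V^\dagger(t)$ in that assumption does not involve $\varepsilon_0$, so $\delta_{t,p}\le2\|V(t)-\widetilde V^\dagger(t)\|_p$. By Hölder's inequality this decays exponentially. Hence $\mathcal A$.2$(r,p)$ holds with $r_k=k$.

Finite linear filters preserve this decay. For instance, if $\nu\ge2$ and such a field has a positive spectral density, then its discrete Laplacian has a single spectral zero and is covered by Theorem 4.2.

**Example 4.2 (Sharpness of the Rates).** On $\mathbb Z^2$, let $V(t)=\varepsilon_t+\varepsilon_{t-(2,0)}$ with independent symmetric signs. Then $f$ is proportional to $\cos^2\lambda_1$, so $\mathcal A$.3 holds. If $4$ divides $d_1$ and $\lambda_j=(\pi/2,0)$, then
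$$|T|^{1/2}x(j)=\sum_{u=1}^{d_2}\big(\varepsilon_{(d_1,u)}-\varepsilon_{(0,u)}\big).$$
This sum has an atom of order $d_2^{-1/2}$. Taking $d_2\le d_1$ shows that the orders in Theorems 4.1(b) and 4.2(b) are attained.

## 5 Failure of Asymptotic Normality

We now show that the divergence of $\sum1/r_k$ is necessary, even when the zero set is one point. Put $q_\nu=(\lceil\nu/2\rceil+1)^\nu$, so that $q_2=4$.

**Theorem 5.1.** *Let $\nu\ge2$ and $\sum_{k\geq 1}1/r_k<\infty$. In each case below there are a field $V$ whose $C^\infty$ spectral density vanishes only at the origin, cubes $T_k\to\infty$, and uniformly bounded weights $w^{(k)}$, such that $S(w^{(k)})$ is a linear combination of $q$ of the coefficients $x(j)$, $j\in N$, on $T_k$, and*
$$S(w^{(k)})/\sigma(w^{(k)})\xrightarrow{\ p\ }0.$$
*In particular, $\liminf_kD_{T_k}(q)\ge1/2$.*

*(a) The field is bounded and satisfies $\mathcal A$.2$(r,\infty)$, and $q=q_\nu$.*

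*(b) The field satisfies $\mathcal A$.2$(r,p)$ for all $p<\infty$, $q=q_\nu$, and $\sigma(w^{(k)})\to\infty$.*

*(c) The field satisfies $\mathcal A$.2$(r,p)$ for all $p<2\nu/(\nu-1)$, and $q=1$. The coefficient $x(j_k)$ involved has $\operatorname{Var}x(j_k)\sim\frac12(2\pi)^\nu f(\lambda_{j_k})$.*

In case (c) the normalization of [16] is asymptotically the correct standard deviation, and normality still fails.

**Corollary 5.2.** *For $\nu\ge2$ and a regular rate $r$, the following are equivalent.*

*(i) $\sum1/r_k=\infty$.*

*(ii) Assumptions $\mathcal A$.1, $\mathcal A$.2$(r,2)$ and $\mathcal A$.3 imply $D_T(q)\to0$ for all $q$.*

*(iii) $D_T(q_\nu)\to0$ along cubes for every field that satisfies $\mathcal A$.2$(r,\infty)$ and has exactly one spectral zero.*

*(iv) For every field that satisfies $\mathcal A$.2$(r,p)$ for all $p<\infty$, sums with uniformly bounded weights and diverging variance are asymptotically normal after division by their standard deviation.*

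Indeed, (i) implies the other statements by Theorems 4.1 and 4.2. If (i) fails, they all fail by Theorem 5.1.

Finally, $\mathcal A$.3 cannot be replaced in Theorem 4.2 by any weaker condition on $f$.

**Theorem 5.3.** *Let $V$ satisfy $\mathcal A$.2$(r,2)$, and let $f$ vanish on a cross. Then there is a field with the same spectral density, satisfying $\mathcal A$.2$(r,p)$ for all $p<\infty$, for which $\liminf_{T\to\infty}D_T(1)>0$.*

## 6 Proofs

### 6.1 Proof of Theorem 4.1 with lemmas

We use the following form of [1, Theorem 5.9].

**Resolution theorem.** *Let $(M_n)$ be nondecreasing and logarithmically convex, with $M_0=1$,*
$$\sup_{n\ge1}(M_{n+1}/M_n)^{1/n}<\infty,\qquad \sum_n\frac{M_n}{(n+1)M_{n+1}}=\infty.$$
*Let $g\not\equiv0$ be a real smooth function on $\mathbb R^\nu$ whose derivatives of order $n$ are bounded by $C^{n+1}n!M_n$ for all $n$. Then there are finitely many maps $\varphi$ into $\mathbb R^\nu$, each smooth near $[-1,1]^\nu$, such that the sets $\varphi([-1,1]^\nu)$ cover $[0,2\pi]^\nu$ and*
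$$g(\varphi(y))=y^\alpha U(y),\qquad y\in[-1,1]^\nu .$$
*The multi-index $\alpha$ and the continuous, nowhere vanishing function $U$ depend on $\varphi$.*

To obtain this form, apply the cited theorem to the ideal generated by $g$. The resulting composite of blowings-up is proper and maps onto a neighborhood of $[0,2\pi]^\nu$. The preimage of this cube is therefore covered by finitely many coordinate cubes, in each of which $g$ becomes a monomial times a unit.

**Lemma 6.1.** *Suppose that $\sum1/r_k=\infty$, and let $h\ne0$ be an $r$-decreasing sequence in a Hilbert space. If orthogonal projections $\Pi_K$ converge strongly to the identity, then there are $\eta_K\to0$ such that*
$$|(1-\Pi_K)\hat h(\lambda)|\le\eta_K|\hat h(\lambda)|\quad\text{for all }\lambda. \tag{6.1}$$
*Consequently, $\{\hat h(\lambda)/|\hat h(\lambda)|:\hat h(\lambda)\ne0\}$ is relatively compact.*

*Proof.* Put $m_n=\sum_t\|t\|^n|h_t|$ and $M_n=L_1\cdots L_n$. Grouping the sites according to $r_{k-1}\le\|t\|<r_k$ gives
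$$m_n\le C\sum_{k\ge1}r_k^{n+\nu}e^{-ck}.$$
By (3.1), $r_k\le Cr_ne^{ck/(2n)}$ for all $k,n\ge1$. Hence $m_n\le C^nr_n^n$ for $n\geq1$. Multiplying the inequalities $r_n\le C(n/k)^{\beta_0}r_k$ over $k\le n$, and using $n^n/n!\le e^n$, we obtain
$$m_n\le C^nr_1\cdots r_n=C^nn!M_n .$$
The derivatives of order $n$ of $g=|\hat h|^2$ are bounded by $2^{n+1}m_0m_n$. The ratio $M_{n+1}/M_n=L_{n+1}$ is nondecreasing and polynomially bounded, and $M_n/((n+1)M_{n+1})=1/r_{n+1}$. Thus the resolution theorem applies to $g$.

Let $g_K=|(1-\Pi_K)\hat h|^2$, so that $0\le g_K\le g$. By dominated convergence in the Fourier series, $g_K$ and each of its derivatives tend uniformly to zero.

Fix one of the maps $\varphi$ and put $F_K=g_K\circ\varphi$. Since $|F_K(y)|\le C|y^\alpha|$, the derivative $\partial_i^lF_K$ vanishes on $\{y_i=0\}$ whenever $l<\alpha_i$. So do its derivatives in the other variables. Taylor's formula, applied in one variable after another, gives
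$$|F_K(y)|\le|y^\alpha|\sup_{[-1,1]^\nu}|\partial^\alpha F_K|\le C\,g(\varphi(y))\sup_{[-1,1]^\nu}|\partial^\alpha F_K| .$$
The supremum tends to zero by the chain rule. There are finitely many maps, so (6.1) follows. Taking $\Pi_K$ of finite rank shows that the set of directions is totally bounded. ∎

Write $\bar\varepsilon_u=(\varepsilon_u,\varepsilon_u')$. For a function $Y$ of $\bar\varepsilon$, let $\nabla_uY$ be $Y$ minus the variable obtained by replacing the pair $\bar\varepsilon_u$ by an independent copy. Define
$$[Y]_s=\|Y\|_4+\sup_u(1+\|u-s\|)^{\nu+1}\|\nabla_uY\|_4 .$$

**Lemma 6.2.** *Let $S$ be a centered real function of $\varepsilon$ with variance $\sigma^2\in(0,\infty)$, and put $\beta_s=[\Delta_sS]_s$. If $\sum_s\beta_s^2<\infty$, then*
$$\operatorname{Kol}(S)\le C_\nu\,\sigma^{-2}\Big(\sum_s\beta_s^4\Big)^{1/2}.$$

*Proof.* Take $\sigma=1$. Enumerate $\mathbb Z^\nu$ in a sequence, with order $\preceq$, and put $U_s=\mathbb E[\Delta_sS\mid\bar\varepsilon_u,\,u\preceq s]$. The variables $\mathbb E[U_s\mid\varepsilon]$ are the martingale differences of $S$. Exchanging $\varepsilon_s$ and $\varepsilon'_s$ preserves the law, swaps $S$ and $S^{(s)}$, and changes the sign of $U_s$. Thus, for Lipschitz $g$,
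$$\mathbb E[Sg(S)]=\sum_s\mathbb E[U_sg(S)]=\tfrac12\sum_s\mathbb E\big[U_s\{g(S)-g(S^{(s)})\}\big]. \tag{6.2}$$
The series
$$W=\tfrac12\sum_sU_s\Delta_sS,\qquad W^*=\sum_s|U_s|\Delta_sS$$
converge absolutely in $\mathbb L^2$. By (6.2), $\mathbb EW=1$. By the exchange, $\mathbb EW^*=0$.

Let $g$ be the bounded solution of $g'(x)-xg(x)=\mathbf 1_{\{x\le z\}}-\Phi(z)$, with $g'(z)$ defined by this equation. Then $|g'|\le1$, and $xg(x)$ is nondecreasing and bounded by one in absolute value [5, Lemmas 2.2 and 2.3]. The function $\Psi(x)=xg(x)+\mathbf 1_{\{x>z\}}$ is nondecreasing, with $|\Psi|\le2$ and $|g'(x)-g'(y)|\le|\Psi(x)-\Psi(y)|$. Therefore
$$|g(x)-g(y)-(x-y)g'(x)|\le(x-y)\{\Psi(x)-\Psi(y)\}.$$
Combining this with (6.2), and using the exchange once more, we get
$$\begin{aligned}|\mathbb P(S\le z)-\Phi(z)|&\le\mathbb E|1-W|+\tfrac12\sum_s\mathbb E\big[|U_s|\Delta_sS\,\{\Psi(S)-\Psi(S^{(s)})\}\big]\\&=\mathbb E|1-W|+\mathbb E[W^*\Psi(S)]\\&\le\sqrt{\operatorname{Var}W}+2\sqrt{\operatorname{Var}W^*}.\end{aligned}$$

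Jensen's inequality gives $[U_s]_s\le\beta_s$, and the same bound holds for $|U_s|$. By Hölder's inequality, both $\|\nabla_uW\|_2$ and $\|\nabla_uW^*\|_2$ are at most
$$2\sum_s\beta_s^2(1+\|u-s\|)^{-\nu-1}.$$
The Efron–Stein inequality and Young's convolution inequality now bound both variances by $C_\nu\sum_s\beta_s^4$. ∎

**Lemma 6.3.** *Suppose that $\sum1/r_k=\infty$.*

*(a) Under $\mathcal A$.2$(r,2)$, $\kappa_a(w^{(n)})\to0$ implies $\operatorname{Kol}(S(w^{(n)}))\to0$.*

*(b) Under $\mathcal A$.2$(r,4)$, there is an $r$-decreasing Hilbert-valued sequence $h$ such that $cf\le|\hat h|^2\le Cf$ and $\operatorname{Kol}(S(w))\le C\kappa_h(w)$ for every weight $w$.*

*Proof.* (a) Put $b=a\star w$ and $S_K=\sum_{k\le K}\sum_sb_k(s)Z_k(s)$. Apply Lemma 6.1 to $a$, with $\Pi_K$ the projection onto the first $K$ coordinates. By (2.1) and (2.2),
$$\|S(w)-S_K\|_2\le\eta_K\,\sigma(w)\quad\text{for every weight }w. \tag{6.3}$$
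The variables $Z_k(s)$, $k\le K$, are bounded and involve only sites within some distance $R_K$ of $s$. Hence
$$[\Delta_sS_K]_s\le C_K\max_{\|u-s\|\le R_K}|b(u)|.$$
Once $\eta_K\le1/2$, Lemma 6.2 gives $\operatorname{Kol}(S_K)\le C_K\kappa_a(w)$. Take $w=w^{(n)}$, let $n\to\infty$, and then let $K\to\infty$ in (6.3). This gives convergence in law to the standard normal distribution, and hence (a).

(b) Write $\delta_t=\delta_{t,4}$ and $Y_t=\Delta_0V(t)$. Let $\mathcal B$ be the Banach space of complex functions of $\bar\varepsilon$ with finite norm $[\,\cdot\,]_0$. We have
$$\|\nabla_uY_t\|_4\le2\min(\delta_t,\delta_{t-u})\le2(\delta_t\delta_{t-u})^{1/2}.$$
Since $1+\|u\|\le(1+\|t\|)(1+\|t-u\|)$, it follows that $[Y_t]_0\le C(1+\|t\|)^{\nu+1}\delta_t^{1/2}$. Consequently
$$Jx=\sum_{t:\,\delta_t>0}x_t\,\delta_t^{-1/4}Y_t$$
defines a bounded operator from $\ell^2(\mathbb Z^\nu)$ to $\mathcal B$.

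Let $H=(\ker J)^\perp$. Let $h_t$ be $\delta_t^{1/4}$ times the projection onto $H$ of the unit vector at $t$. Then $h$ is $r$-decreasing, $Jh_t=Y_t$, and $J$ is injective on $H$. By stationarity,
$$[\Delta_sS(w)]_s=\Big[\sum_tw_{s+t}Y_t\Big]_0\le\|J\|\,|(h\star w)(s)|. \tag{6.4}$$

It remains to compare $|\hat h|^2$ with $f$. The variables $\Delta_0Z_k(s)$, with $k\geq1$ and $s\in-A_k$, are orthogonal and have variance $2$. For all other $s$ they vanish. Hence
$$J\hat h(\lambda)=\sum_k\hat a_k(\lambda)\sum_{s\in-A_k}e^{\mathrm i\lambda's}\Delta_0Z_k(s). \tag{6.5}$$
This gives $2|\hat a|^2\le\|J\hat h\|_2^2\le\|J\|^2|\hat h|^2$.

For the reverse bound, let $\mathcal S$ be the closure of the set of directions of $\hat h$. By Lemma 6.1, $\mathcal S$ is a compact subset of the unit sphere of $H$. Thus $J\mathcal S$ is compact in $\mathbb L^2$ and does not contain zero. By (6.5), it lies in the closed span of the variables $\Delta_0Z_k(s)$.

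The projections onto the span of those variables with $k\le K$ converge to the identity uniformly on $J\mathcal S$. For one fixed $K$, the projected vectors therefore have norms bounded away from zero. By (6.5),
$$c|\hat h(\lambda)|^2\le2\sum_{k\le K}|A_k|\,|\hat a_k(\lambda)|^2\le C|\hat a(\lambda)|^2\quad\text{for all }\lambda.$$
So $cf\le|\hat h|^2\le Cf$, and $\|h\star w\|_{\ell^2}$ is comparable to $\sigma(w)$, uniformly in $w$. Finally, Lemma 6.2 and (6.4) give
$$\operatorname{Kol}(S(w))\le C\sigma(w)^{-2}\|h\star w\|_{\ell^\infty}\|h\star w\|_{\ell^2}\le C\kappa_h(w).\qquad∎$$

*Proof of Theorem 4.1.* Let $h=a$ in part (a), and take $h$ from Lemma 6.3(b) in part (b). In both cases $\|h\star w\|_{\ell^2}\ge c\,\sigma(w)$ and $\|h\star w\|_{\ell^\infty}\le\|w\|_{\ell^\infty}\sum_t|h_t|$. Now apply Lemma 6.3. ∎

### 6.2 Proof of Theorem 4.2 with a lemma

**Lemma 6.4.** *Let $h$ be an $r$-decreasing Hilbert-valued sequence such that the zero set of $\hat h$ contains no cross. Assume $\mathcal A$.1 and fix $Q\ge1$. There is a constant $C$ such that, for all large $T$ and every nonzero*
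$$P(t)=\sum_{l=1}^Qc_l\exp(\mathrm i\lambda_{j_l}'t),\qquad j_1,\dots,j_Q\in T,$$
*we have $\kappa_h(P\mathbf 1_T)\le Cd_*^{-1/2}$.*

*Proof.* Since there is no cross, we may relabel the coordinates so that $\hat h$ vanishes identically on no hyperplane $\{\lambda_1=\theta\}$. All estimates below are uniform in $P$.

For each $i$ there is a monic polynomial $R_i$ of degree $Q$, with all roots on the unit circle, such that $R_i(\tau_i)P=0$. Thus $P$ is determined by its values on $\{1,\dots,Q\}^\nu$. Normalize $P$ so that its maximum modulus on this set is one.

A one-dimensional solution of such a recurrence satisfies
$$|x(t)|\le C_Q(1+|t|)^{Q-1}\max_{1\le u\le Q}|x(u)|.$$
This follows by induction on $Q$: apply the induction hypothesis to $(\tau-\zeta)x$, where $\zeta$ is a root, and sum. Applying this bound in each coordinate and using periodicity, we obtain
$$|P(t)|\le C(1+\|t-v\|)^{\nu Q}\quad\text{for every corner }v\in\prod_i\{0,d_i\}. \tag{6.6}$$
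By periodicity and $\mathcal A$.1, $\|P\|_{\ell^\infty}$ is at most a fixed power of $d_*$ for large $T$.

Let $\chi_i(t)=\mathbf 1_{\{1\le t_i\le d_i\}}$. For $I\subset\{1,\dots,\nu\}$, put
$$b_I=h\star\Big(P\prod_{i\notin I}\chi_i\Big),\qquad b=b_\emptyset=h\star(P\mathbf 1_T).$$

*Step 1.* We claim that, for nonempty $I$,
$$\|b_I\|_{\ell^\infty}\le Cd_*^{-1/2}\|b\|_{\ell^2}+o(1). \tag{6.7}$$
Fix the coordinates $s_i$, $i\notin I$. As a function of the others, $b_I(s)$ is a sum of at most $Q$ characters of $\prod_{i\in I}\mathbb Z/d_i\mathbb Z$, with vector coefficients. Let $\mu$ be its maximum norm, and let $n_I=\prod_{i\in I}d_i$. By orthogonality and the Cauchy–Schwarz inequality, the sum of $|b_I|^2$ over one period is at least $n_I\mu^2/Q$.

Put $\epsilon=1/(8\nu Q)$. Let $B$ be the part of the period where $\epsilon d_i\le s_i\le(1-\epsilon)d_i$ for all $i\in I$. For large $T$, it omits at most a fraction $1/(2Q)$ of the period. Hence
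$$\sum_{s\in B}|b_I(s)|^2\ge n_I\mu^2/(2Q).$$
On $B$ we also have
$$|b_I(s)-b(s)|\le\|P\|_{\ell^\infty}\sum_{\|t\|\ge\epsilon d_*}|h_t|=o(1).$$
Thus $\mu\le\sqrt{2Q}\,n_I^{-1/2}\|b\|_{\ell^2}+o(1)$, which proves (6.7).

*Step 2.* Expanding the product on the right below gives
$$\sum_I(-1)^{|I|}\Big(\prod_{i\in I}\chi_i(s)\Big)b_I(s)=\sum_th_tP(s+t)\prod_{i=1}^\nu\{\chi_i(s+t)-\chi_i(s)\}.$$
If that product is nonzero, then each $s_i+t_i$ is within $|t_i|$ of $0$ or of $d_i$. So $s+t$ is within $\|t\|$ of a corner. By (6.6), the right side is bounded by a constant. Together with (6.7), this gives
$$\|b\|_{\ell^\infty}\le C+Cd_*^{-1/2}\|b\|_{\ell^2}. \tag{6.8}$$

*Step 3.* We claim that $\|b_{\{1\}}\|_{\ell^\infty}\ge c$ for all large $T$. Suppose instead that it tends to zero along a sequence of pairs $(T,P)$ with $T\to\infty$. Pass to a subsequence along which the polynomials $R_i$ converge and $P$ converges pointwise, and use the same letters for the limits. The normalization and the recurrences persist. By (6.6) and dominated convergence,
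$$h\star x=0,\qquad\text{where } x(t)=P(t)\prod_{i\ge2}\mathbf 1_{\{t_i\ge1\}}\not\equiv0 .$$

Put $y=R_2(\tau_2)\cdots R_\nu(\tau_\nu)x$. By the recurrences, $y(t)=0$ unless $1-Q\le t_i\le0$ for all $i\ge2$. Also $y\not\equiv0$, because $R_i(\tau_i)$ is injective on sequences whose support is bounded below in coordinate $i$.

Since $R_1(\tau_1)y=0$, we can apply the linear factors of $R_1(\tau_1)$ to $y$ one at a time and stop at the last nonzero sequence. That sequence has the form $e^{\mathrm i\theta t_1}u(t_2,\dots,t_\nu)$, with $u\not\equiv0$ finitely supported, and it is still annihilated by $h\,\star$. Taking Fourier transforms in the last $\nu-1$ coordinates gives
$$\hat h(\theta,\omega)\,\hat u(-\omega)=0\quad\text{for all }\omega.$$
A nonzero trigonometric polynomial is nonzero on a dense set, so $\hat h(\theta,\cdot)\equiv0$. This contradicts the choice of the first coordinate and proves the claim. When $\nu=1$, the same argument applies with $u$ a nonzero constant.

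By the claim and (6.7), $d_*^{-1/2}\|b\|_{\ell^2}$ is bounded below for large $T$. It therefore absorbs the additive constant in (6.8). ∎

*Proof of Theorem 4.2.* Every combination in the definition of $D_T(q)$ is $S(P\mathbf 1_T)$, for a real $P$ as in Lemma 6.4 with $Q=2q$. Apply that lemma to $a$ for part (a), and to the sequence $h$ of Lemma 6.3(b) for part (b). Their transforms have the same zeros as $f$. Lemma 6.3 completes the proof. ∎

### 6.3 Proof of Theorem 5.1

The field will be a sum of sparse noises passed through high-pass filters with decreasing cutoffs.

*The filters.* Put $u_k=8^{-k}$. Since $\sum1/r_l<\infty$, we can choose $l_k\geq1$ with $\sum_{l\ge l_k}e/r_l\le u_k$. Let $X_k$ be a sum of independent variables uniform on $[-e/r_l,e/r_l]$, $l\ge l_k$. Then $|X_k|\le u_k$.

On $[-\pi,\pi]$, the function $\omega\mapsto\mathbb P(|\omega-X_k|\le2u_k)$ equals one for $|\omega|\le u_k$ and zero for $|\omega|>3u_k$. Its Fourier coefficients are
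$$\phi_k(x)=\frac{\sin(2u_kx)}{\pi x}\prod_{l\ge l_k}\frac{\sin(ex/r_l)}{ex/r_l},\qquad x\in\mathbb Z,$$
with the value at $x=0$ defined by continuity. All factors have modulus at most one. If $|x|\ge r_n$, each factor with $l_k\le l\le n$ has modulus at most $1/e$. Therefore the filter
$$g_k(t)=\mathbf 1_{\{t=0\}}-\prod_{i=1}^\nu\phi_k(t_i)$$
satisfies
$$|g_k(t)|\le e^{l_k-n}\quad\text{whenever }\|t\|\ge r_n,\ n\ge0. \tag{6.9}$$
On $[-\pi,\pi]^\nu$ we have $0\le\hat g_k\le1$, with $\hat g_k(\lambda)=0$ for $\|\lambda\|\le u_k$ and $\hat g_k(\lambda)=1$ for $\|\lambda\|>3u_k$.

*The weights.* Let $m=\lceil\nu/2\rceil$ in cases (a) and (b), and $m=0$ in case (c). Let $T_k$ be the cube of side $n=n_k$, where $n_k>2\pi(m+1)/u_k$ will be chosen below. Let $\omega_k$ be a multiple of $2\pi/n$ nearest to $5u_k$. Define
$$\zeta(x)=(1-e^{2\pi\mathrm ix/n})^m\mathbf 1_{\{1\le x\le n\}},\qquad z_t=\prod_{i=1}^\nu e^{\mathrm i\omega_kt_i}\zeta(t_i),\qquad w^{(k)}=\operatorname{Re}z .$$
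For $m=0$, $\zeta$ is simply the indicator. The weights are bounded by $2^{m\nu}$. On $T_k$, $w^{(k)}$ is a combination of $(m+1)^\nu$ cosines at distinct Fourier frequencies in $(0,\pi)^\nu$. Thus $S(w^{(k)})$ has the required form, and
$$\|z\|_{\ell^2}^2=2\|w^{(k)}\|_{\ell^2}^2=\binom{2m}{m}^{\nu}n^\nu .$$

The $(m+1)$st difference of $\zeta$ is $O(n^{-m-1})$ in the interior of $\{1,\dots,n\}$. It is $O(n^{-m})$ at the boundedly many remaining points of its support. Its squared $\ell^2$ norm is therefore $O(n^{-2m})$. By Parseval's identity,
$$\int_{u_k\le|\omega|\le\pi}|\hat\zeta(\omega)|^2d\omega\le Cu_k^{-2m-2}n^{-2m}.$$
Let $\mathcal C_k=[\omega_k-u_k,\omega_k+u_k]^\nu$, which is contained in $(3u_k,7u_k)^\nu$. Since $z$ is a product,
$$\int_{[-\pi,\pi]^\nu\setminus\mathcal C_k}|\hat z(-\lambda)|^2d\lambda\le C_kn^{\nu-1-2m}, \tag{6.10}$$
where $C_k$ does not depend on $n$.

*The field.* Let $\xi_k(t)$, $k\ge1$, $t\in\mathbb Z^\nu$, be independent. Let $\xi_k(t)$ take the values $\pm\vartheta_k$ with probability $\gamma_k/2$ each, and be zero otherwise. Here $\gamma_k=1/(n_k^\nu\log n_k)$, so the variance is $v_k=\vartheta_k^2\gamma_k$. The amplitudes $\vartheta_k$ and auxiliary exponents $p_k\ge2$ are as follows, with $n=n_k$.

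| Case | $\vartheta_k$ | $v_kn^\nu$ | $p_k$ |
|---|---|---|---|
| (a) | $1/\log n$ | $\log^{-3}n$ | $\infty$ |
| (b) | $\log n$ | $\log n$ | $k+1$ |
| (c) | $n^{(\nu-1)/2}\log n$ | $n^{\nu-1}\log n$ | strictly increasing to $2\nu/(\nu-1)$ |

In each case, as $n\to\infty$ with $k$ fixed, we have $\|\xi_k(0)\|_{p_k}\to0$, $v_k\to0$ and $n^{\nu-1-2m}=o(v_kn^\nu)$. We can therefore choose $n_1<n_2<\cdots$ successively so that
$$\|\xi_k(0)\|_{p_k}\le2^{-k}e^{-l_k},\qquad v_k\le\frac{v_{k-1}}{2k},\qquad C_kn_k^{\nu-1-2m}\le\frac{v_kn_k^\nu}{k}, \tag{6.11}$$
where $v_0=1$. Then $\sum_{k\geq1}v_k\le1$ and $\sum_{l>k}v_l\le v_k/k$.

Take $\varepsilon_t=(\xi_k(t))_{k\ge1}$ and define
$$V(t)=\sum_{k\ge1}\sum_sg_k(s)\,\xi_k(t-s).$$
Let $p$ be any exponent asserted in the relevant case. Then $p\le p_k$ for all large $k$. By (6.9) and (6.11), the series converges absolutely in $\mathbb L^p$, and
$$\delta_{t,p}\le2\sum_k|g_k(t)|\,\|\xi_k(0)\|_p\le C_pe^{-l}\quad\text{whenever }\|t\|\ge r_l.$$
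Thus $\mathcal A$.2$(r,p)$ holds. In case (a), $V$ is bounded. The spectral density
$$f=(2\pi)^{-\nu}\sum_kv_k\hat g_k^2$$
is smooth by (2.2), and it vanishes exactly at the origin.

*Failure of normality.* Write
$$S(w^{(k)})=\sum_tw^{(k)}_t\xi_k(t)+E_k .$$
The remainder $E_k$ is the weighted sum of the stationary field $V-\xi_k$. That field has spectral density
$$(2\pi)^{-\nu}\Big\{\sum_{l\ne k}v_l\hat g_l^2+v_k(1-\hat g_k)^2\Big\}.$$
The expression in braces is at most one everywhere. On $\mathcal C_k$ it is at most $v_k/k$, because there $\hat g_k=1$ and $\hat g_l=0$ for all $l<k$. Replacing $w^{(k)}$ by $z$ can only increase the second moment of the sum. Hence (6.10) and (6.11) give
$$\mathbb E[E_k^2]\le\frac{v_k}{k}\|z\|_{\ell^2}^2+C_kn_k^{\nu-1-2m}\le\frac4k\,v_k\|w^{(k)}\|_{\ell^2}^2 .$$
The first term in the decomposition has variance $v_k\|w^{(k)}\|_{\ell^2}^2$. It follows that
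$$\sigma^2(w^{(k)})\sim v_k\|w^{(k)}\|_{\ell^2}^2,\qquad \|E_k\|_2/\sigma(w^{(k)})\to0.$$
However, the first term is nonzero with probability at most $n_k^\nu\gamma_k=1/\log n_k$. Thus $S(w^{(k)})/\sigma(w^{(k)})\to0$ in probability.

In case (b), $\sigma^2(w^{(k)})$ has order $\log n_k$ and so diverges. In case (c), $\lambda_{j_k}=\pm(\omega_k,\dots,\omega_k)$, $\operatorname{Var}x(j_k)\sim v_k/2$ and $f(\lambda_{j_k})\sim(2\pi)^{-\nu}v_k$. ∎

### 6.4 Proof of Theorem 5.3

Let $B_s$ be Bernoulli$(1/2)$ variables and $N_{k,s}$ standard normal variables, all independent. With $a$ from Section 2.2, define
$$V^\circ(t)=\sqrt2\sum_sB_s\sum_k(a_{t-s})_k\,N_{k,s}.$$
This field has spectral density $f$. Its dependence coefficients in $\mathbb L^p$ are at most $C_p|a_t|$, so it satisfies $\mathcal A$.2$(r,p)$ for all finite $p$.

Its weighted sum $S^\circ(w)$ is a sum of independent variables distributed as $|(a\star w)(s)|\sqrt2B_0N_{1,0}$. Consequently
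$$\mathbb E\{S^\circ(w)/\sigma(w)\}^4\ge3+3\kappa_a(w)^4 .$$
Given $(B_s)$, the standardized sum is centered normal with variance at most two, so its sixth moment is at most $120$. By uniform integrability, $\operatorname{Kol}(S^\circ(w))$ is bounded away from zero whenever $\kappa_a(w)$ is. It remains to find a Fourier coefficient with the latter property.

Let $\theta$ be the center of the cross. For large $T$, choose a Fourier frequency $\omega\ne-\omega$ with $|\omega_i-\theta_i|\le4\pi/d_i$ for all $i$, distances being measured on the circle. Put $z_t=e^{\mathrm i\omega't}\mathbf 1_T(t)$.

Since $\hat a$ vanishes on the cross, integrating $\partial_1\cdots\partial_\nu\hat a$ over the box with opposite corners $\theta$ and $\lambda$ gives
$$|\hat a(\lambda)|\le C\prod_i|\lambda_i-\theta_i|.$$
On the other hand,
$$|\hat z(-\lambda)|\le\prod_i\min\big(d_i,\ \pi/|\lambda_i-\omega_i|\big).$$
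The product of these bounds is bounded, so $\|a\star z\|_{\ell^2}\le C$ by (2.1).

As $T\to\infty$, $a\star z$ converges pointwise to $a\star z^\infty$, where $z_t^\infty=e^{\mathrm i\theta't}\prod_i\mathbf 1_{\{t_i\ge1\}}$. This limit is not identically zero, because $a\neq0$ and $\prod_i(\tau_i-e^{\mathrm i\theta_i})z^\infty$ is a nonzero multiple of the unit mass at the origin. Thus $\|a\star z\|_{\ell^\infty}\ge c$ for all large $T$.

Since $a$ is real, one of $w=\operatorname{Re}z$ and $w=\operatorname{Im}z$ has $\kappa_a(w)\ge c'>0$. The corresponding sum is a multiple of $x(j)$ or $y(j)$ for some $j\in N$. ∎
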